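\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alg}{\textsc{MO-Vote}}

\title{Sharp Multi-Objective Best Arm Identification\\ for Any Number of Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-confidence identification of the best arm of each of $M$ independent objectives in a $K$-armed Gaussian bandit. Chen, Karthik, Chee and Tan (2025) gave an algorithm whose expected stopping time is at most $(1+\eta+o(1))\,c^*(v)\log(1/\delta)$ when the instance $v$ is fixed and the error probability $\delta$ vanishes. We replace this guarantee by one that holds for all $K$, $M$, $v$ and $\delta\le1/2$. Its leading term is
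\[
\min\Big\{c^*(v)\big(\sqrt{\log(1/\delta)}+\sqrt{\log M}\big)^2,\ \ 2\,T^*(v,\delta)\Big\},
\]
where $T^*(v,\delta)$ is the value of an explicit convex program. The first expression is sharp in the worst case, including its constants. The second is optimal within a factor of two instance by instance, since we show that the optimal expected stopping time is $(1-\delta)T^*(v,\delta)$ to first order. The algorithm solves no optimisation problem: the undecided objectives vote on what to sample, and the stopping threshold has no union bound over objectives. It is exactly optimal to first order, uniformly over instances with gaps in a fixed range, when $\log M=o(\log(1/\delta))$. We prove that no algorithm has this property for every $K$ once $M$ is a fixed positive power of $1/\delta$.
\end{abstract}

\section{Introduction}

In fixed-confidence best arm identification (BAI), a learner samples the arms of a bandit until it can name the arm of largest mean with error probability at most $\delta$. In a multi-objective bandit \citep{drugan}, each pull returns $M$ rewards at once. \citet{chen} posed the problem of naming the best arm of every objective, and identified the constant $c^*(v)$ that governs it as $\delta\downarrow0$. Their main result (Theorem~4.2 there) states that their algorithm \textsc{MO-BAI}, run with a parameter $\eta>0$, satisfies
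\begin{equation}\label{eq:source}
\limsup_{\delta\downarrow0}\frac{\E_v[\tau_\delta]}{\log(1/\delta)}\le(1+\eta)\,c^*(v)
\end{equation}
on each fixed instance $v$, together with the corresponding almost sure bound.

\paragraph{Motivation} The limit in \eqref{eq:source} conceals the cost of having many objectives. Suppose that the arms are treatments and that each experiment measures the expression of thousands of genes. Then $\log M$ exceeds $\log(1/\delta)$ at the usual confidence levels. The constant $c^*(v)$ is the same whether one objective is hard or a thousand are equally hard, although the learner must wait for the unluckiest of them. Meanwhile the stopping threshold of \textsc{MO-BAI} grows linearly in $MK$, however easy the objectives are. We determine the true cost of the objectives, and show how to allocate pulls when this cost is of leading order.

\subsection{Overview of Existing Works}

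For a fixed instance, removing the factor $1+\eta$ is within reach of general methods. These include \textsc{Track-and-Stop} \citep{gk}, game-based sampling \citep{dkm} and Frank--Wolfe sampling \citep{wang}. For vector rewards, \citet{xue} prove exact asymptotic optimality of their algorithm \textsc{OATS}, with an analysis that covers locally stable answer maps of finite range. Their threshold exceeds $KM/2$. The techniques of \citet{kk} give a threshold of about $\log(MK/\delta)$, which still charges for every objective.

Finite-confidence bounds with the correct constant in front of $\log(1/\delta)$ are known for scalar rewards \citep{dkm,wang,barrier,poiani}. Their remainders grow polynomially with the number of unknown means, which is $MK$ here. A different line of work treats moderate confidence at the price of constant or logarithmic factors. It includes the lower bounds of \citet{simulator}, the Gaussian-width method of \citet{katz} for avoiding union bounds, and the resolution of the gap-entropy conjecture \citep{aronow}. When $K=2$ there is essentially no allocation to learn, and our problem resembles sequential multiple testing with a common stopping time \citep{song,liu}. We know of no earlier result that gives the leading constant for multi-objective BAI as $M$ grows.

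We use several existing ideas. Sampling a leader and a challenger is the top-two principle \citep{russo}, and the ratio in which we split pulls between them is information-directed selection \citep{you,qin}. The optimality results in the latter two papers are asymptotic; finite-confidence analyses of top-two rules with a fixed split appear in \citet{jourdan} and \citet{nguyen}. Our buffers are a batched form of those of \citet{chen}. The conditioning argument of Lemma~\ref{lem:cond} is the one used for conservative $p$-values by \citet{zhao} and \citet{ellis}. Lemma~\ref{lem:needle} is the truncated second moment method of sparse detection \citep{ingster}. Gaining a factor $1-\delta$ by giving up at random is familiar from variable-length coding \citep{ppv}.

\subsection{Our Contributions}

Our main result, Theorem~\ref{thm:main}, bounds the expected stopping time of a new algorithm, \alg, with universal constants and without assumptions on the means. It implies \eqref{eq:source} with $\eta=0$. Unlike \eqref{eq:source}, it remains sharp when $M$ grows, even if $\delta$ is fixed. The difficulty in that regime is that the smallest empirical gaps are inaccurate by a constant factor even at the stopping time, so the usual argument that plug-in weights converge is unavailable. We use two potential functions instead.

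We also find the optimal expected stopping time of each instance to first order (Propositions~\ref{prop:lb} and~\ref{prop:oracle}). Finally, we show that with polynomially many objectives a single policy cannot attain this optimum on all instances (Proposition~\ref{prop:imp}). Thus the factor two in our instance-wise bound cannot be replaced by one.

\section{Preliminaries and Problem Setup}

There are $K\ge2$ arms and $M\ge1$ objectives. A pull of arm $a$ returns independent rewards with laws $N(\mu_{a,m},1)$, $m\in[M]$. We regard all rewards as drawn in advance, so that the $j$th pull of an arm reveals the $j$th vector in that arm's list. Let $\mathcal P$ be the set of instances $v=(\mu_{a,m})$ in which each objective $m$ has a unique best arm $i^*_m(v)$, and let $I^*(v)=(i^*_m(v))_{m\in[M]}$. A policy, possibly randomised, pulls arms adaptively, stops after $\tau$ pulls and returns $\widehat I\in[K]^M$. It is \emph{$\delta$-PAC} if $\PP_v(\tau<\infty)=1$ and $\PP_v(\widehat I\ne I^*(v))\le\delta$ for every $v\in\mathcal P$. We write $\Pi(\delta)$ for the set of these policies and $N_{a,t}$ for the number of pulls of arm $a$ among the first $t$.

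Throughout, $\delta\in(0,1/2]$, $\Phi$ is the standard normal distribution function, and $C$ is a universal constant that may change from line to line. Put
\[
z=\sqrt{2\log(1/\delta)},\qquad w_k=\sqrt{2\log k},\qquad w=w_M .
\]
For $n\in[0,\infty)^K$ let $|n|=\sum_an_a$ and, with $0/0=0$,
\begin{equation}\label{eq:h}
h_{ab}(n)=\frac{n_an_b}{n_a+n_b}=\min_{p\in[0,1]}\big\{p^2n_a+(1-p)^2n_b\big\}.
\end{equation}
The minimum is attained at $p=n_b/(n_a+n_b)$. The function $h_{ab}$ is nondecreasing, homogeneous and superadditive, and it lies between $\frac12\min\{n_a,n_b\}$ and $\min\{n_a,n_b\}$.

Let $\mathcal M_a=\{m:i_m^*(v)=a\}$. An \emph{edge} of $v$ is an ordered pair $e=(a,b)$ with $b\ne a$ and $\mathcal M_a\ne\emptyset$. Every arm lies on an edge. We sort the gaps $\mu_{a,m}-\mu_{b,m}$, $m\in\mathcal M_a$, as $\Delta_{e,1}\le\Delta_{e,2}\le\cdots$, and call $k$ the \emph{rank} on $e$ of the objective in position $k$. In this notation the constant of \citet{chen} is
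\begin{equation}\label{eq:cstar}
c^*(v)=2\min\big\{|n|:\ \Delta_{e,1}^2\,h_e(n)\ge1\text{ for every edge }e\big\}.
\end{equation}
We fix a minimiser $u$ of \eqref{eq:cstar}. Then $|u|=c^*(v)/2$, and $u_c\ge\Delta_{e,1}^{-2}$ whenever arm $c$ lies on $e$.

\section{Lower Bound}

The program \eqref{eq:cstar} sees only the smallest gap on each edge. To account for the others, define the \emph{margin} $\gamma_e$ of an edge by
\[
\theta_{e,k}(n)=\Delta_{e,k}\sqrt{h_e(n)},\qquad \gamma_e(n)=\min_k\{\theta_{e,k}(n)-w_k\}.
\]
The margin is a strictly increasing function of $h_e(n)$. For $y\in\mathbb R$ let
\begin{equation}\label{eq:T}
T_v(y)=\min\{|n|:\ \gamma_e(n)\ge y\text{ for every edge }e\},\qquad T^*(v,\delta)=T_v(z).
\end{equation}
We write $c^*$ and $T^*$ when the arguments are clear. Since $0=w_1\le w_k\le w$,
\begin{equation}\label{eq:sandwich}
c^*\log(1/\delta)\ \le\ T^*\ \le\ c^*\big(\sqrt{\log(1/\delta)}+\sqrt{\log M}\big)^2 .
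\end{equation}

\begin{proposition}\label{prop:lb}
For every $\delta$-PAC policy and every $v\in\mathcal P$,
\[
\E_v[\tau]\ge(1-\delta)\big(\sqrt{T^*}-101\sqrt{c^*}\big)_+^2 .
\]
\end{proposition}

This bound is tight for policies that may be designed with $v$ in mind.

\begin{proposition}\label{prop:oracle}
For every $v\in\mathcal P$ and $\epsilon\in(0,1/8]$ there is a $\delta$-PAC policy with
\[
\E_v[\tau]\le(1+C\epsilon)(1-\delta)\big(\sqrt{T^*}+C\sqrt{c^*\log(K/\epsilon)}\big)^2+CK .
\]
\end{proposition}

The proofs are in Appendices~\ref{app:lb} and~\ref{app:oracle}. Together they show that, however $K$, $M$, $v$ and $\delta$ vary,
\begin{equation}\label{eq:exact}
\inf_{\pi\in\Pi(\delta)}\E^\pi_v[\tau]=(1+o(1))(1-\delta)\,T^*\qquad\text{whenever}\qquad\frac{T^*}{K+c^*\log K}\to\infty .
\end{equation}

\begin{remark}\label{rem:examples}
Both ends of \eqref{eq:sandwich} occur. If all objectives have the same mean vector, the upper bound is an equality. With $M=1/\delta$, such an instance needs four times the number of pulls that $c^*\log(1/\delta)$ suggests. Suppose instead that objective $1$ has largest gap $\Delta$, and that every gap of every other objective is at least $\sqrt2\,\Delta(1+w/z)$. The optimal allocation for objective $1$ alone gives each arm at least $z^2/\Delta^2$ pulls, so it is feasible in \eqref{eq:T}, and $T^*=c^*\log(1/\delta)$.
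\end{remark}

For fixed $M$, one policy attains the infimum in \eqref{eq:exact} on all instances as $\delta\downarrow0$. The next result, proved in Appendix~\ref{app:imp}, shows that this fails with polynomially many objectives.

\begin{proposition}\label{prop:imp}
Fix an odd $K\ge3$ and $\rho>2/(K-1)$. Let $\mathcal V_\delta$ be the set of instances with $K$ arms, $M=K\lceil\delta^{-\rho^2}\rceil$ objectives and all gaps in $[1/2,\,2+2\rho]$. Then
\[
\liminf_{\delta\downarrow0}\ \inf_{\pi\in\Pi(\delta)}\ \sup_{v\in\mathcal V_\delta}\ \frac{\E_v^\pi[\tau]}{T^*(v,\delta)}>1 .
\]
\end{proposition}

\section{Achievability: Proposed Method}

\alg{} takes as input $\delta$ and a parameter $\epsilon$ such that $1/\epsilon\ge8$ is an integer. It pulls each arm $1/\epsilon$ times and then proceeds in rounds $r=1,2,\dots$. At the start of a round, let $n$ be the vector of pull counts and $\widehat\mu_{a,m}$ the empirical means. Let $\widehat i_m$ be the empirical best arm, or \emph{leader}, of objective $m$, and put
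\[
Z_{ab,m}=\sqrt{h_{ab}(n)}\,(\widehat\mu_{a,m}-\widehat\mu_{b,m}),\qquad
Z_m=\min_{b\ne\widehat i_m}Z_{\widehat i_mb,m},\qquad
\xi_r=\sqrt{20\log(Kr/\epsilon)} .
\]
The \emph{challenger} of $m$ is an arm that attains the minimum in $Z_m$. The \emph{contenders} of $m$ are its leader and all arms $b$ with $Z_{\widehat i_mb,m}\le\xi_r$. Ties are broken by any fixed rule.

\subsection{Voting and Arm Selection Rule}

A \emph{move} is a single arm or an ordered pair of distinct arms, so there are $K^2$ moves. If the policy does not stop in round $r$, it chooses a move as follows.
\begin{enumerate}
\item If $\min_an_a<\epsilon|n|/K$, the move is a least-pulled arm. We call this move \emph{forced}.
\item Otherwise let $\mathcal U=\{m:Z_m\le3\xi_r\}$ be the set of \emph{voters}. A voter with at least two contenders votes for its least-pulled contender. Every other voter votes for its pair (leader, challenger). A move with the most votes is chosen.
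\item If the move is not forced and there are no voters, it is the pair (leader, challenger) of an objective with the smallest $Z_m$.
\end{enumerate}
Each arm $a$ has a buffer $B_a$, initially empty, of capacity $\lfloor\epsilon n_a\rfloor$. A move adds \emph{credit} to buffers. A single-arm move fills the buffer of that arm. A pair move $(a,b)$ adds credit to $B_a$ and $B_b$ at the rates
\begin{equation}\label{eq:rates}
p=\frac{n_b}{n_a+n_b}\qquad\text{and}\qquad1-p,
\end{equation}
respectively, until one of the two is full. The round ends by taking one arm $c$ of the move whose buffer is full, pulling it $\lfloor\epsilon n_c\rfloor$ times, and emptying its buffer.

\begin{remark}
Let $g_0=1/\epsilon$ and $g_{j+1}=g_j+\lfloor\epsilon g_j\rfloor\ge(1+\epsilon/2)g_j$. Each round advances one count by one step along this grid. At the start of round $r$, therefore, all counts lie in $\{g_0,\dots,g_{r-1}\}$ and some count has advanced at least $(r-1)/K$ steps. Hence
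\begin{equation}\label{eq:rounds}
r\le1+(3K/\epsilon)\log|n|,\qquad \xi_r^2\le C\big(\log(K/\epsilon)+\log\log|n|\big).
\end{equation}
Apart from reading the rewards, a round takes $O(KM+K^2)$ operations. By comparison, \textsc{MO-BAI} solves a linear program before every pull.
\end{remark}

\subsection{Stopping and Recommendation Rules}

The policy stops at the start of round $r$, and returns the leaders, if
\begin{equation}\label{eq:stop}
\tfrac12\min_mZ_m^2>\log(1/\delta)+10\log(Kr/\epsilon)=\tfrac12(z^2+\xi_r^2).
\end{equation}
The left side is the generalised likelihood ratio statistic used by \citet{chen}. The right side does not contain $M$.

\subsection{Performance of \alg}

\begin{proposition}\label{prop:pac}
\alg{} is $\delta$-PAC.
\end{proposition}

The proof is in Appendix~\ref{app:pac}. Our main result is the following.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following holds for all $K\ge2$, $M\ge1$, $v\in\mathcal P$, $\delta\in(0,1/2]$ and integers $1/\epsilon\ge8$. Let $\lambda=\log(1/\epsilon)$ and $\ell=\log(K/\epsilon)+\log\log(3+T^*)$. Then \alg{} satisfies both
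\begin{align}
\E_v[\tau]&\le(1+C\epsilon\lambda)\,c^*\Big(\sqrt{\log(1/\delta)}+\sqrt{\log M}+C\lambda\sqrt\ell\Big)^2+CK/\epsilon,\label{eq:mainA}\\
\E_v[\tau]&\le(2+C\epsilon)\Big(\sqrt{T^*}+C\sqrt{c^*\ell}\Big)^2+CK/\epsilon.\label{eq:mainB}
\end{align}
Moreover, $\tau$ itself obeys both bounds on an event that does not depend on $\delta$ and has probability at least $1-(\epsilon/K)^4$.
\end{theorem}

\begin{corollary}\label{cor:main}
Let $\Lambda=\log(M/\delta)$ and run \alg{} with $1/\epsilon=\max\{8,\lceil\sqrt\Lambda\,\rceil\}$.
\begin{enumerate}
\item[(i)] For fixed $v$, as $\delta\downarrow0$, we have $\E_v[\tau]/\log(1/\delta)\to c^*$, and $\limsup\tau/\log(1/\delta)\le c^*$ almost surely.
\item[(ii)] Fix $0<\Delta_-<\Delta_+$ and let $\Lambda\to\infty$. Uniformly over instances with $\log K\le\Lambda/\log^3\Lambda$ and all gaps in $[\Delta_-,\Delta_+]$, the equality in \eqref{eq:exact} holds and
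\[
\E_v[\tau]\le(1+o(1))\min\Big\{c^*\big(\sqrt{\log(1/\delta)}+\sqrt{\log M}\big)^2,\ 2T^*\Big\}.
\]
\item[(iii)] If in addition $\log M=o(\log(1/\delta))$, then $\E_v[\tau]=(1+o(1))\inf_{\pi\in\Pi(\delta)}\E_v^\pi[\tau]$ uniformly.
\end{enumerate}
\end{corollary}

Both results are proved in Appendix~\ref{app:main}. Part (i) is the theorem of \citet{chen} with $\eta=0$. Part (ii) allows $\delta$ to stay fixed. By Proposition~\ref{prop:imp}, no policy satisfies (iii) under the weaker condition $\log M\le\kappa\log(1/\delta)$, for any constant $\kappa>0$.

\begin{remark}
The factor $1-\delta$ of Proposition~\ref{prop:lb} can be recovered. Stop at once with probability $(1-\epsilon)\delta$, and otherwise run \alg{} at confidence $\epsilon\delta$. This raises $z$ by at most $\sqrt{2\lambda}$, so by Lemma~\ref{lem:lip} it multiplies \eqref{eq:mainA} and \eqref{eq:mainB} by $1-\delta$, after a change of $C$. On the first family in Remark~\ref{rem:examples}, the upper and lower bounds then agree to first order throughout the regime of part (ii).
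\end{remark}

\section{Proof Sketch of Theorem~\ref{thm:main}}

The proof has a statistical part, which describes the move that wins the vote, and a deterministic part, which bounds the credit that such moves can spend.

\subsection{Bounding the Progress of the Chosen Edge}

Confidence intervals of width $\xi_r$ fail for many objectives when $M$ is large. However, conditioning a Gaussian variable on falling below a level does not make it likely to fall far below both that level and its mean. It follows that only a small fraction of the voters are misleading, whatever the value of $M$. The winning move is therefore supported by objectives that are not misleading. The same fact justifies the threshold \eqref{eq:stop}.

We attach to each edge a deterministic \emph{progress} $P_e(n)$. It rises to about $w^2$ while the number of undecided objectives on the edge falls to zero. It then rises to about $(w+z)^2$ while the smallest statistic on the edge climbs to $z$. In both phases it grows at least as fast as $\Delta_{e,1}^2h_e(n)$. Lemma~\ref{lem:vote} shows that single-arm moves are cheap, and that every pair move is an edge with margin at most about $z$ and nearly minimal progress.

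\subsection{Bounding the Stopping Time}

Let $q_c$ be the credit that pair moves have given to arm $c$, and let $n^\circ$ solve \eqref{eq:T} at a level slightly above $z$. Under the rates \eqref{eq:rates}, the potential $\sum_cq_c^2/n^\circ_c$ grows at rate at most about $2$. The Cauchy--Schwarz inequality then gives \eqref{eq:mainB}.

For \eqref{eq:mainA} we use the potential $\sum_cd_c^{3/2}u_c^{-1/2}$, where $d_c$ is the pair credit received since an arbitrary earlier moment. This shows that from every starting point the minimal progress grows, on average, at almost the ideal rate $2/c^*$. A halving argument turns these averaged statements into a bound of about $c^*(z+w)^2/2$ on the total credit.

\section{Conclusions and Future Work}

We have given a guarantee for multi-objective BAI that is uniform in the number of objectives, sharp in the worst case, and within a factor of two of the instance-wise optimum. We have not determined the best factor that a single policy can achieve; we know only that it lies in $(1,2]$. For a fixed instance, the remainder in \eqref{eq:mainA} under the tuning of Corollary~\ref{cor:main} is $O(\sqrt\Lambda\log^{3/2}\Lambda)$, and we do not claim that this order is optimal. The constants are not optimised, and we report no experiments. Independence of the objectives is essential to our analysis, and the correlated case remains open.

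\appendix

\section{Proof of Proposition~\ref{prop:lb}}\label{app:lb}

We use the bound $\Phi(-x)\le\frac12\ee^{-x^2/2}$, $x\ge0$, without further comment.

\begin{lemma}\label{lem:lip}
For $y\in\mathbb R$ and $x\ge0$, $\ \sqrt{T_v(y+x)}\le\sqrt{T_v(y)}+x\sqrt{c^*/2}$.
\end{lemma}
\begin{proof}
Let $n$ attain $T_v(y)$. For $p\in(0,1)$ put $n'=n/p+x^2u/(1-p)$. By superadditivity and the Cauchy--Schwarz inequality,
\[
\theta_{e,k}(n')^2\ge\frac{\theta_{e,k}(n)^2}{p}+\frac{x^2}{1-p}\ge(\theta_{e,k}(n)+x)^2 .
\]
So $n'$ is feasible for $T_v(y+x)$. Finally, $\inf_p|n'|=(\sqrt{|n|}+x\sqrt{|u|})^2$.
\end{proof}

\begin{lemma}\label{lem:needle}
Let $G\sim N(0,I_k)$, $x>0$ and $0\le\theta\le w_k-x$. Put $L_j=\ee^{\theta G_j-\theta^2/2}$ and $W=\frac1k(\sum_jL_j-\max_jL_j)$. Then $\E(1-W)_+\le3\ee^{-x^2/16}$.
\end{lemma}
\begin{proof}
Let $y=w_k-x/2\ge0$ and $W'=\sum_jk^{-1}L_j\one\{G_j\le y\}$. Each summand is at most
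\[
k^{-1}\ee^{\theta y-\theta^2/2}\le\ee^{(y^2-w_k^2)/2}\le\ee^{-x^2/8}=:b .
\]
Hence $W\ge W'-b$. Also $\E W'=\Phi(y-\theta)\in[1-b,1]$ and $\operatorname{Var}W'\le b\,\E W'\le b$. Therefore $\E(1-W)_+\le2b+\sqrt b\le3\sqrt b$.
\end{proof}

\begin{lemma}\label{lem:tail}
Fix a $\delta$-PAC policy, an edge $e=(a,b)$ of $v$, a rank $k$ and $p\in[0,1]$. Let $H_t=\Delta_{e,k}^2\big(p^2N_{a,t}+(1-p)^2N_{b,t}\big)$. For $0<2x<z+w_k$,
\[
\PP_v\big(\sqrt{H_\tau}\le z+w_k-2x\big)\le\delta+5\ee^{-x^2/16}.
\]
\end{lemma}
\begin{proof}
Put $\theta_1=(z-x)_+$, $\theta_2=(w_k-x)_+$ and $\theta=\theta_1+\theta_2\ge z+w_k-2x>0$. It suffices to bound the probability of $S=\{\tau<\infty,\ H_\tau\le\theta^2\}$.

\textbf{Step 1: Alternatives.} For $j\le k$, obtain $v_j$ from $v$ by changing only the objective of rank $j$ on $e$. Lower the mean of arm $a$ by $p\Delta_{e,k}$ and raise that of arm $b$ by $(1-p)\Delta_{e,k}$. This objective now has a maximiser other than $a$. Let $I_j$ name such a maximiser there, and agree with $I^*(v)$ elsewhere. The answers $I^*(v),I_1,\dots,I_k$ are distinct. The instance $v_j$ is a limit of instances in $\mathcal P$ with answer $I_j$, and for each $t$ the probability of $\{\tau\le t,\widehat I\ne I_j\}$ is continuous in the means. So $S_j=S\cap\{\widehat I\ne I_j\}$ satisfies $\PP_{v_j}(S_j)\le\delta$.

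\textbf{Step 2: Reduction to a Gaussian vector.} Include the policy's internal randomness in the initial $\sigma$-field, so that $H_t$ is predictable. The log-likelihood ratio of $v_j$ to $v$ at time $t$ is $U_{j,t}-H_t/2$. Under $\PP_v$, the increments of $U_t\in\mathbb R^k$ have conditional law $N(0,(H_t-H_{t-1})I_k)$. Let $\nu$ be the first $t\ge0$ such that $t=\tau$ or $H_{t+1}>\theta^2$. This is a stopping time, $H_\nu\le\theta^2$, and $\nu=\tau$ on $S$. With an independent $G'\sim N(0,I_k)$, define
\[
G=\theta^{-1}\big(U_\nu+\sqrt{\theta^2-H_\nu}\,G'\big).
\]
For $y\in\mathbb R^k$, the martingale $\exp(\langle y,U_{t\wedge\nu}\rangle-\|y\|_2^2H_{t\wedge\nu}/2)$ is bounded in $L^2$, so its limit has mean one. Thus $\E_v\ee^{\theta\langle y,G\rangle}=\ee^{\theta^2\|y\|_2^2/2}$, which means $G\sim N(0,I_k)$. Integrating out $G'$ also gives
\begin{equation}\label{eq:com}
\E_v\big[\one_{S_j}\ee^{\theta G_j-\theta^2/2}\big]=\E_v\big[\one_{S_j}\ee^{U_{j,\tau}-H_\tau/2}\big]=\PP_{v_j}(S_j)\le\delta .
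\end{equation}

\textbf{Step 3: Removing $\theta_1$.} Let $\beta_j=\E_v[\one_{S_j}\ee^{\theta_2G_j-\theta_2^2/2}]$. If $\theta_1=0$, then $\beta_j\le\delta$. If $\theta_1>0$, then on $\{G_j\ge\theta_2-x/2\}$,
\[
\frac{\ee^{\theta_2G_j-\theta_2^2/2}}{\ee^{\theta G_j-\theta^2/2}}=\ee^{-\theta_1(G_j-\theta_2)+\theta_1^2/2}\le\ee^{(z-x/2)^2/2}\le\delta^{-1}\ee^{-x^2/8}.
\]
The complementary event contributes at most $\Phi(-x/2)$ to $\beta_j$. By \eqref{eq:com}, $\beta_j\le2\ee^{-x^2/8}$ in this case.

\textbf{Step 4: Removing $\theta_2$.} If $\theta_2=0$, then $\theta_1>0$ and $\PP_v(S)\le\beta_1+\PP_v(\widehat I=I_1)\le2\ee^{-x^2/8}+\delta$. If $\theta_2>0$, let $W$ be as in Lemma~\ref{lem:needle} with $\theta_2$ in place of $\theta$. On $S$, all but at most one of the events $S_j$ occur. Hence
\[
\max\{\delta,2\ee^{-x^2/8}\}\ge\frac1k\sum_j\beta_j\ge\E_v[\one_SW]\ge\PP_v(S)-3\ee^{-x^2/16}.\qedhere
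\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
Assume $\E_v[\tau]<\infty$ and put $n_a=\E_v[N_{a,\tau}]/(1-\delta)$. Fix $e$, $k$ and $p$, and let $\zeta=z+w_k$. By Lemma~\ref{lem:tail},
\[
\E_v[H_\tau]\ge\int_0^\zeta2y\big(1-\delta-5\ee^{-(\zeta-y)^2/64}\big)\,dy\ge(1-\delta)\zeta^2-40\sqrt\pi\,\zeta\ge(1-\delta)\,\zeta(\zeta-142).
\]
Minimising over $p$ and using \eqref{eq:h} gives $\theta_{e,k}(n)\ge z+w_k-142$. So $|n|\ge T_v(z-142)$. Lemma~\ref{lem:lip} completes the proof, since $142/\sqrt2<101$.
\end{proof}

\section{Proof of Proposition~\ref{prop:oracle}}\label{app:oracle}

Fix an edge $e=(a,b)$ and deterministic positive integers $n_a,n_b$. Let $X_{e,k}$ be the statistic $Z_{ab,m}$ of the objective of rank $k$ on $e$, computed from the first $n_a$ rewards of $a$ and the first $n_b$ rewards of $b$. Under $\PP_v$, the variables $X_{e,k}\sim N(\theta_{e,k},1)$ are independent over $k$. We use this notation in the remaining appendices as well.

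\begin{lemma}\label{lem:union}
For $x\ge1$, $\ \PP_v(\min_kX_{e,k}\le\gamma_e-x)\le\ee^{-x^2/2}$.
\end{lemma}
\begin{proof}
The probability is at most $\sum_k\Phi(-w_k-x)\le\frac12\ee^{-x^2/2}\sum_{k\ge1}k^{-1}\ee^{-xw_k}$. Comparing with an integral and substituting $s=\sqrt{2\log k}$ bounds the last sum by $1+\int_0^\infty s\ee^{-xs}ds\le2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:oracle}]
With probability $(1-\epsilon)\delta$, stop at once. Otherwise perform up to $J$ trials, each on fresh samples. Put $x_j=\sqrt{2(j+1)\log(K/\epsilon)}$. Trial $j$ uses a minimiser of $T_v(z+2x_j)$, rounded up. It returns $I^*(v)$ if $X_{e,k}>z+x_j$ for all edges and ranks of $v$. If all $J$ trials fail, run \alg{} at confidence $\epsilon\delta/2$. (The analysis of \alg{} does not use the present proposition.)

Under an instance in $\mathcal P$ whose answer is not $I^*(v)$, some fixed $X_{e,k}$ has negative mean. So trial $j$ returns $I^*(v)$ with probability at most $\delta\epsilon^{j+1}$. These probabilities sum to at most $\epsilon\delta/2$, and the policy is $\delta$-PAC.

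Under $v$, each trial fails with probability at most $K^2\ee^{-x_j^2/2}\le\epsilon$, by Lemma~\ref{lem:union}. By Lemma~\ref{lem:lip} and $x_j^2\le jx_1^2$, trial $j$ costs at most $j\big[(\sqrt{T^*}+x_1\sqrt{2c^*})^2+K\big]$. Choose $J$ so large that the final run, whose expected length is finite, contributes at most $1$. The claim follows from $\sum_jj\epsilon^{j-1}=(1-\epsilon)^{-2}$ and $1-(1-\epsilon)\delta\le(1+\epsilon)(1-\delta)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:imp}}\label{app:imp}

Index the arms modulo $K$ and let $k=\lceil\delta^{-\rho^2}\rceil$, so that $w_k/z\to\rho$. The base instance $v^0$ has $K$ blocks of $k$ objectives. In block $a$, arm $a$ has mean $0$, arm $a+1$ has mean $-(1+\rho)$, and every other arm has mean $-2(1+\rho)$. Fix a small $\kappa\in(0,3/4)$ and put $d=1+\rho-\sqrt{1-\kappa}$. To \emph{plant} in block $a$, choose one of its objectives uniformly at random, lower the mean of arm $a$ there by $d/2$, and raise that of arm $a+1$ by $d/2$. Their gap becomes $\sqrt{1-\kappa}$. For each arm $c$, let $\PP^c$ be the mixture obtained by planting independently in blocks $c+1,c+3,\dots,c+K-2$. All these instances lie in $\mathcal V_\delta$.

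\textbf{Step 1: The optimal allocations.} Fix $c$. Let $s_a=1-\kappa$ for planted blocks and $s_a=1$ for the others. In \eqref{eq:T}, the edge $(a,a+1)$ requires $h_{a,a+1}(n)\ge(1+o(1))z^2/s_a$. These constraints force $h_e(n)\ge(\frac12-o(1))z^2$ on every edge. The other edges have gaps at least $\frac32(1+\rho)$ and require at most $(\frac49+o(1))z^2$, so they are redundant. Hence $T^*/z^2$ converges to the value of
\begin{equation}\label{eq:cycle}
\min\{|n|:\ h_{a,a+1}(n)\ge1/s_a\text{ for all }a\}.
\end{equation}
In the variables $x_a=1/n_a$, this program minimises the strictly convex function $\sum_a1/x_a$ subject to $x_a+x_{a+1}\le s_a$. Since $K$ is odd, the equations $x_a+x_{a+1}=s_a$ and $\nu_{a-1}+\nu_a=x_a^{-2}$ have unique solutions. At $\kappa=0$ these are $x_a=1/2$ and $\nu_a=2$, so they remain positive for small $\kappa$. They then satisfy the Karush--Kuhn--Tucker conditions and give the unique minimiser $n^{(c)}$ of \eqref{eq:cycle}. From $2x_c=\sum_{j=0}^{K-1}(-1)^js_{c+j}$ and $x_a+x_{a+1}\le1$ we get
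\[
n^{(c)}_c=\frac{2}{1+\kappa(K-1)/2},\qquad\max_an_a^{(c)}\ge2 .
\]
Now $d^2/\rho^2=1+\kappa/\rho+O(\kappa^2)$ and $1/\rho<(K-1)/2$. For small $\kappa$ we can therefore fix $\beta$, independent of $c$, with
\begin{equation}\label{eq:beta}
n_c^{(c)}<\beta<2\rho^2/d^2<2 .
\end{equation}

\textbf{Step 2: An optimal policy must use them.} Suppose that the proposition fails. Then along some sequence $\delta\downarrow0$ there are $\delta$-PAC policies with $\E_v[\tau]\le(1+o(1))T^*$ uniformly on $\mathcal V_\delta$. Under $\PP^c$, the vectors $(N_{a,\tau}/z^2)_a$ are tight, and every limit in law $\widetilde n$ satisfies $\E|\widetilde n|\le|n^{(c)}|$. Apply Lemma~\ref{lem:tail} to the edge $(a,a+1)$ with $x=\sqrt z$, using rank $1$ in planted blocks and rank $k$ in the others. It shows that almost surely $p^2\widetilde n_a+(1-p)^2\widetilde n_{a+1}\ge1/s_a$ for all $a$ and all rational $p\in[0,1]$. So $\widetilde n$ is almost surely feasible in \eqref{eq:cycle}, and hence equals $n^{(c)}$.

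Let $j_0=\lceil\beta z^2\rceil$. Let $F_a$ be the event that some arm receives $j_0$ pulls and that $a$ is the first to do so. By \eqref{eq:beta},
\begin{equation}\label{eq:first}
\PP^c(F_c)\to0\quad\text{and}\quad\PP^c\Big(\bigcup_aF_a\Big)\to1\qquad\text{for every }c.
\end{equation}

\textbf{Step 3: The planted objectives are not yet visible.} The events $F_a$ are determined by the policy's internal randomness and the first $j_0$ rewards of every arm. On these data, the likelihood ratio of a planted block to an unplanted one is $\frac1k\sum_j\ee^{\theta G_j-\theta^2/2}$, where $\theta=d\sqrt{j_0/2}$ and $G\sim N(0,I_k)$ under $v^0$. By \eqref{eq:beta}, $w_k-\theta\to\infty$. Lemma~\ref{lem:needle} shows that the total variation distance between the two laws of the block tends to zero. There are $K$ independent blocks, so \eqref{eq:first} also holds with $\PP_{v^0}$ in place of $\PP^c$. Then each of the $K$ events $F_c$ has vanishing probability under $\PP_{v^0}$, while their union has probability tending to one. This is a contradiction. \qed

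\section{Proof of Proposition~\ref{prop:pac}}\label{app:pac}

\begin{lemma}\label{lem:cond}
Let $X_k\sim N(\theta_k,1)$ be finitely many independent variables, and let $y\in\mathbb R$ and $x\ge0$. Put $R=\#\{k:X_k\le y\}$ and $V=\#\{k:X_k<\min\{\theta_k,y\}-x\}$. Then $\E[V/\max\{R,1\}]\le\ee^{-x^2/2}$.
\end{lemma}
\begin{proof}
Shifting the variable of integration gives $\Phi(-s-x)\le\ee^{-x^2/2}\Phi(-s)$ for $s\ge0$. With $s=(\theta_k-y)_+$, this yields
\[
\PP\big(X_k<\min\{\theta_k,y\}-x\ \big|\ X_k\le y\big)\le\ee^{-x^2/2}.
\]
By independence, the conditional mean of $V$ given the set $\{k:X_k\le y\}$ is at most $\ee^{-x^2/2}R$.
\end{proof}

An \emph{$r$-configuration} is an edge $(a,b)$ together with counts $n_a,n_b\in\{g_0,\dots,g_{r-1}\}$. There are at most $K^2r^2$ of them. Write $\alpha_r=\ee^{-\xi_r^2/2}=(\epsilon/(Kr))^{10}$, and note that $\xi_r\ge7$.

\begin{proof}[Proof of Proposition~\ref{prop:pac}]
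Almost sure termination is proved in Lemma~\ref{lem:crude}. Suppose that the policy stops in round $r$ and errs, and let $x=\sqrt{z^2+\xi_r^2}$. Choose $a$ such that the number $j$ of wrongly answered objectives in $\mathcal M_a$ is positive. Some arm $b\ne a$ is returned for at least $j/K$ of them, and these have $Z_{ab,m}<-x$. The correctly answered objectives in $\mathcal M_a$ have $Z_{ab,m}>0$. In the notation of Lemma~\ref{lem:cond} with $y=0$, some $r$-configuration therefore has $V/\max\{R,1\}\ge1/K$. By Markov's inequality, the probability of error is at most $\sum_rK^2r^2\cdot K\delta\alpha_r\le\delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Define the \emph{progress} $P_e$ of an edge by
\[
\psi_e(n)=\max_k\big(w_k^2-\theta_{e,k}(n)^2\big)_+,\qquad P_e(n)=\big(w+\gamma_e(n)_+\big)^2-\psi_e(n).
\]
Equivalently,
\[
P_e=\min_k\Big\{\theta_{e,k}^2+(w-w_k)\big(w+w_k+2(\theta_{e,k}-w_k)_+\big)\Big\}.
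\]
Indeed, the $k$th term equals $w^2-(w_k^2-\theta_{e,k}^2)\le w^2$ if $\theta_{e,k}\le w_k$, and $(w+\theta_{e,k}-w_k)^2\ge w^2$ otherwise. The second formula shows that $P_e-\Delta_{e,1}^2h_e$ is a nonnegative, nondecreasing function of $h_e$. So for $n\ge n'$ coordinatewise,
\begin{equation}\label{eq:progress}
\Delta_{e,1}^2h_e(n)\le P_e(n),\qquad\Delta_{e,1}^2\big(h_e(n)-h_e(n')\big)\le P_e(n)-P_e(n').
\end{equation}

\subsection{The Good Event}

\begin{lemma}\label{lem:binom}
Let $G\sim N(0,I_k)$, $\xi\ge7$ and $0\le s\le w_k$. With probability at least $1-\ee^{-\xi^2/2}$, at least $\frac12k\ee^{-s^2/2}$ coordinates of $G$ are at most $2\xi-s$.
\end{lemma}
\begin{proof}
If $s\le\xi$, each coordinate exceeds $2\xi-s$ with probability at most $\frac12\ee^{-\xi^2/2}$. By Markov's inequality, more than half of them do so with probability at most $\ee^{-\xi^2/2}$.

Let $s>\xi$. For $x\ge0$ we have $\Phi(-x)\ge(2\pi)^{-1/2}\ee^{-(x+1)^2/2}\ge\ee^{-(x+2)^2/2}$. So the count is binomial with mean
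\[
\mu\ge k\ee^{-(s-\xi+2)^2/2}\ge k\ee^{-s^2/2}\,\ee^{(\xi-2)^2/2}\ge\max\{k\ee^{-s^2/2},4\xi^2\}.
\]
By Chernoff's bound, it falls below $\mu/2$ with probability at most $\ee^{-\mu/8}\le\ee^{-\xi^2/2}$.
\end{proof}

For an $r$-configuration on the edge $e$, write $\xi=\xi_r$ and
\[
R_e=\#\{k:X_{e,k}\le3\xi\},\qquad V_e=\#\{k:X_{e,k}<\min\{\theta_{e,k},3\xi\}-\xi\}.
\]
Let $\mathcal G$ be the event that, for every $r$ and every $r$-configuration,
\begin{align}
\gamma_e-\xi&\le\min_kX_{e,k}\le\gamma_e+2\xi,\label{eq:G1}\\
\psi_e-2\log2&\le2\log\max\{R_e,1\}\le\psi_e+8\xi w+\xi^2,\label{eq:G2}\\
V_e&\le R_e/(4K^4).\label{eq:G3}
\end{align}
This event does not depend on $\delta$.

\begin{lemma}\label{lem:good}
$\PP_v(\mathcal G^c)\le(\epsilon/K)^4$.
\end{lemma}
\begin{proof}
Fix an $r$-configuration. We show that each of the four inequalities in \eqref{eq:G1} and \eqref{eq:G2} fails with probability at most $\alpha_r$.

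The lower bound in \eqref{eq:G1} is Lemma~\ref{lem:union}. Next, for $j\le k$ we have $X_{e,j}\le\theta_{e,k}+G_j$, where $G_j=X_{e,j}-\theta_{e,j}$. Lemma~\ref{lem:binom}, with $k$ attaining $\gamma_e$ and $s=w_k$, gives at least one $j$ with $X_{e,j}\le\gamma_e+2\xi$. The lower bound in \eqref{eq:G2} is trivial if $\psi_e=0$. Otherwise the same lemma, with $k$ attaining $\psi_e$ and $s=\theta_{e,k}$, gives $R_e\ge\frac12\ee^{\psi_e/2}$.

For the upper bound in \eqref{eq:G2}, let $\theta_k'=\min\{\theta_{e,k},w_k\}$. Then
\[
(\theta_{e,k}-3\xi)_+^2\ge(\theta'_k-3\xi)_+^2\ge(\theta_k')^2-6\xi\theta_k'\ge w_k^2-\psi_e-6\xi w .
\]
Since $\sum_{k\le M}1/k\le1+w^2/2\le\ee^{\xi w}$, it follows that
\[
\E_v[R_e]\le\sum_k\ee^{-(\theta_{e,k}-3\xi)_+^2/2}\le\ee^{\psi_e/2+4\xi w},
\]
and Markov's inequality applies.

By Lemma~\ref{lem:cond}, \eqref{eq:G3} fails with probability at most $4K^4\alpha_r$. Hence $\PP_v(\mathcal G^c)\le\sum_r5K^6r^2\alpha_r\le(\epsilon/K)^4$.
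\end{proof}

The forced moves give a crude bound that also holds outside $\mathcal G$. Let $Y\ge0$ be the smallest number such that $\min_kX_{e,k}\ge\gamma_e-\xi_r-Y$ for every $r$ and every $r$-configuration. Then $Y=0$ on $\mathcal G$. By Lemma~\ref{lem:union}, for $y\ge0$,
\begin{equation}\label{eq:Y}
\PP_v(Y>y)\le\sum_rK^2r^2\alpha_r\ee^{-y^2/2}\le\ee^{-y^2/2}.
\end{equation}

\begin{lemma}\label{lem:crude}
Almost surely, $\tau\le C(K/\epsilon)(1+T^*+c^*\ell+c^*Y^2)<\infty$. On $\mathcal G$, every round $r$ that is reached has $\xi_r^2\le C\ell$.
\end{lemma}
\begin{proof}
Consider a round $r$ with an unforced move, and let $t=|n|$ at its start. Some edge $e$ has $\min_kX_{e,k}\le z+\xi_r$, for otherwise all leaders are correct and \eqref{eq:stop} holds. So $\gamma_e(n)\le z+2\xi_r+Y$. If $n'$ attains $T_v(z+2\xi_r+Y)$, then by Lemma~\ref{lem:lip},
\begin{equation}\label{eq:crude}
\frac{\epsilon t}{2K}\le h_e(n)\le h_e(n')\le|n'|\le2T^*+c^*(2\xi_r+Y)^2 .
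\end{equation}
By \eqref{eq:sandwich}, $c^*\le2T^*$. With \eqref{eq:rounds} and $t\ge16$, we get $t/\log\log t\le C(K/\epsilon)^2T^*(1+Y^2)$, and hence $\log\log t\le C(\ell+Y^2)$. Substituting this into \eqref{eq:rounds} and \eqref{eq:crude} gives
\[
t\le\bar t:=C(K/\epsilon)(T^*+c^*\ell+c^*Y^2).
\]

Now let $t$ be the total count at the start of any round. Just after the last unforced move, or the initialisation if there has been none, the total count was at most $\max\{2\bar t,K/\epsilon\}$. Every arm pulled since then has count at most $2\epsilon t/K$. So $(1-2\epsilon)t\le\max\{2\bar t,K/\epsilon\}$. Each round makes at least one pull, and the first claim follows. The second follows from the first and \eqref{eq:rounds}, since $Y=0$ on $\mathcal G$.
\end{proof}

\subsection{The Outcome of the Vote}

\begin{lemma}\label{lem:vote}
On $\mathcal G$, consider a round $r$ with an unforced move. Write $\xi=\xi_r$ and $D=z+w+4\xi$.
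\begin{enumerate}
\item[(a)] If the move is a single arm $c$, then $n_c\le18\xi^2u_c$.
\item[(b)] If the move is a pair, then it is an edge $e$ of $v$, and
\[
\gamma_e(n)\le z+4\xi,\qquad P_e(n)\le D^2,\qquad P_e(n)\le\min_fP_f(n)+16\xi D,
\]
where the minimum is over all edges.
\end{enumerate}
\end{lemma}
\begin{proof}
Call an objective \emph{flagged} if it is counted in some $R_e$ at the current counts, and \emph{atypical} if it is counted in some $V_e$. Let $F$ and $A$ be the numbers of flagged and atypical objectives. Since $R_e\le F$, \eqref{eq:G3} gives $A\le F/(4K^2)$. Consider a flagged objective $m\in\mathcal M_a$ that is not a voter. Its leader $b$ differs from $a$, and $Z_{ab,m}<-3\xi$, so it is atypical. Thus $F\le|\mathcal U|+A$, and therefore
\begin{equation}\label{eq:counts}
F\le2|\mathcal U|,\qquad A\le|\mathcal U|/(2K^2).
\end{equation}
The second inequality in (b) follows from the first, so we prove only the first and third.

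\textbf{Case 1: There are no voters.} Then $F=0$, so all leaders are correct. The move is an edge $e$ that attains $Z:=\min_{f,k}X_{f,k}$. We have $Z>3\xi$, and $Z\le z+\xi$ because the policy did not stop. By \eqref{eq:G1}, $\gamma_e\le Z+\xi\le z+2\xi$, and $\gamma_f\ge Z-2\xi>0$ for every edge $f$. So all $\psi_f$ vanish, and
\[
P_e-P_f\le(w+Z+\xi)^2-(w+Z-2\xi)^2\le6\xi D .
\]

In the remaining cases $\mathcal U\ne\emptyset$. The winner has at least $|\mathcal U|/K^2$ votes. By \eqref{eq:counts}, at least $|\mathcal U|/(2K^2)>0$ of these come from typical voters. A typical $m\in\mathcal M_a$ has $Z_{ab,m}\ge-\xi$ for all $b\ne a$, so $a$ is one of its contenders.

\textbf{Case 2: A pair wins.} A typical voter for this pair has only one contender, so its leader is correct. The pair is therefore an edge $e$, and that voter is counted in $R_e$. Hence $R_e\ge1$ and $R_f\le F\le4K^2R_e$ for every edge $f$. By \eqref{eq:G1}, $\gamma_e\le4\xi$. By \eqref{eq:G2} and $2\log(8K^2)\le\xi^2$,
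\[
\psi_f\le2\log(8K^2R_e)\le\psi_e+8\xi w+2\xi^2 .
\]
Consequently $P_e-P_f\le(w+4\xi)^2-w^2+\psi_f-\psi_e\le16\xi w+18\xi^2\le16\xi D$.

\textbf{Case 3: A single arm $c$ wins.} Let $m\in\mathcal M_a$ be a typical voter for $c$. If $c\ne a$, put $b=c$. If $c=a$, let $b$ be another contender of $m$. Then $e=(a,b)$ is an edge containing $c$, and all contenders have at least $n_c$ pulls. So $n_c/2\le h_e(n)\le n_c$. Since $b$ is a contender,
\[
\widehat\mu_{a,m}-\widehat\mu_{b,m}\le\widehat\mu_{\widehat i_m,m}-\widehat\mu_{b,m}\le\xi\sqrt{2/n_c},
\]
whence $Z_{ab,m}\le\sqrt2\,\xi$. Let $k$ be the rank of $m$ on $e$. As $m$ is typical, $\min\{\theta_{e,k},3\xi\}\le(1+\sqrt2)\xi$, which forces $\theta_{e,k}<3\xi$. Thus $n_c\le2h_e(n)\le18\xi^2\Delta_{e,1}^{-2}\le18\xi^2u_c$.
\end{proof}

\subsection{Two Potential Functions}

In this subsection we work on $\mathcal G$. Let $\xi$ be the value of $\xi_r$ in the stopping round, and let $D=z+w+4\xi$. Since $\xi_r$ increases with $r$, the conclusions of Lemma~\ref{lem:vote} hold with these values in all earlier rounds.

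Let $Q$ be the total credit added by pair moves. The credit that single-arm moves give to arm $c$ is at most its count after the last such move. By Lemma~\ref{lem:vote}(a) and the definition of forced moves, this is at most $2\max\{\epsilon\tau/K,18\xi^2u_c\}$. Every pull after the initialisation uses one unit of credit. Summing over arms gives
\begin{equation}\label{eq:budget}
(1-2\epsilon)\,\tau\le Q+18\xi^2c^*+K/\epsilon .
\end{equation}

To bound $Q$, assume $Q>0$ and use the pair credit added so far as a clock $s\in[0,Q)$. At clock time $s$, let $n(s)$ be the counts, $e=(a,b)$ the edge being served, and $p$ the rate in \eqref{eq:rates}. These are right-continuous step functions with finitely many steps. Let $q_c(s)$ be the pair credit that arm $c$ has received. Then $|q(s)|=s$, $q_a'=p$, $q_b'=1-p$, and the other derivatives vanish. The total credit received by $c$ is $n_c+B_c-1/\epsilon$, and $0\le B_c\le\epsilon n_c$. So for $s_0\le s$,
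\begin{equation}\label{eq:credit}
q_c(s)\le(1+\epsilon)n_c(s),\qquad q_c(s)-q_c(s_0)\le(1+\epsilon)n_c(s)-n_c(s_0).
\end{equation}

\begin{lemma}\label{lem:two}
$Q\le2(1+\epsilon)\,T_v(z+4\xi)$.
\end{lemma}
\begin{proof}
Let $n^\circ$ attain $T_v(z+4\xi)$; its coordinates are positive. By Lemma~\ref{lem:vote}(b), the served edge has $h_e(n(s))\le h_e(n^\circ)$. Since $pn_a=(1-p)n_b=h_e(n)$, \eqref{eq:credit} gives
\[
\frac{d}{ds}\sum_c\frac{q_c^2}{n_c^\circ}=2\Big(\frac{p\,q_a}{n_a^\circ}+\frac{(1-p)\,q_b}{n_b^\circ}\Big)\le2(1+\epsilon)\frac{h_e(n(s))}{h_e(n^\circ)}\le2(1+\epsilon).
\]
Integrating and applying the Cauchy--Schwarz inequality yields $Q^2/|n^\circ|\le2(1+\epsilon)Q$.
\end{proof}

\begin{lemma}\label{lem:sharp}
Let $E=\epsilon D^2+16\xi D$. Then $Q\le\frac12c^*(D^2+12\lambda E)$.
\end{lemma}
\begin{proof}
Rescale the clock by $x=s/|u|$, and let $\bar x=Q/|u|$ and $P(x)=\min_fP_f(n(s))$. By \eqref{eq:progress} and Lemma~\ref{lem:vote}(b), $P$ is a nondecreasing right-continuous step function from $[0,\bar x)$ to $[0,D^2]$.

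\textbf{Step 1: An integral inequality.} Fix $s_0=x_0|u|$ with $x_0\in[0,\bar x)$, and let $d=q(s)-q(s_0)$ for $s\ge s_0$. By the Cauchy--Schwarz inequality and $1/u_a+1/u_b\le\Delta_{e,1}^2$,
\[
\Big(\sum_c d_c^{3/2}u_c^{-1/2}\Big)'=\frac32\Big(p\sqrt{\frac{d_a}{u_a}}+(1-p)\sqrt{\frac{d_b}{u_b}}\Big)\le\frac32\sqrt{\Delta_{e,1}^2\big(p^2d_a+(1-p)^2d_b\big)},
\]
where the derivative is in $s$. The rate $p$ attains the minimum in \eqref{eq:h} at $n(s)$, and is a feasible choice at $n(s_0)$. Using \eqref{eq:credit}, then \eqref{eq:progress}, then Lemma~\ref{lem:vote}(b), we obtain
\begin{align*}
\Delta_{e,1}^2\big(p^2d_a+(1-p)^2d_b\big)&\le\Delta_{e,1}^2\big((1+\epsilon)h_e(n(s))-h_e(n(s_0))\big)\\
&\le\epsilon P_e(n(s))+P_e(n(s))-P_e(n(s_0))\\
&\le P(x)-P(x_0)+E .
\end{align*}
Jensen's inequality gives $\sum_cd_c^{3/2}u_c^{-1/2}\ge|u|\,(|d|/|u|)^{3/2}$. Integrating up to $s=Q$, we conclude that
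\begin{equation}\label{eq:integral}
(\bar x-x_0)^{3/2}\le\frac32\int_{x_0}^{\bar x}\sqrt{P(x)-P(x_0)+E}\;dx\qquad\text{for all }x_0\in[0,\bar x).
\end{equation}

\textbf{Step 2: Halving the remaining time.} Suppose that $y_0=\bar x-x_0\ge6E$, and put $\kappa=6E/y_0\le1$. Let $x_1$ maximise $P(x)-(1-\kappa)x$ over $[x_0,\bar x)$; the maximum is attained at $x_0$ or at a jump of $P$. Put $y_1=\bar x-x_1$. For $0\le y<y_1$ we have $P(x_1+y)-P(x_1)\le(1-\kappa)y$. Apply \eqref{eq:integral} at $x_1$ and use $\sqrt t\le(t+y)/(2\sqrt y)$:
\[
y_1^{3/2}\le\frac32\int_0^{y_1}\frac{(2-\kappa)y+E}{2\sqrt y}\,dy=\Big(1-\frac\kappa2\Big)y_1^{3/2}+\frac32E\,y_1^{1/2}.
\]
Hence $y_1\le3E/\kappa=y_0/2$. By the choice of $x_1$, we also have
\begin{equation}\label{eq:halve}
P(x_1)-P(x_0)\ge(1-\kappa)(x_1-x_0)\ge x_1-x_0-6E .
\end{equation}

\textbf{Step 3: Iteration.} Taking $x_0=0$ in \eqref{eq:integral} gives $\bar x\le\frac94(D^2+E)\le\frac94(1+1/\epsilon)E\le3E/\epsilon$. Start from $x_0=0$ and repeat Step~2 until the remaining time is less than $6E$. This takes at most $\log_2(1/\epsilon)$ repetitions. Summing \eqref{eq:halve} and using $0\le P\le D^2$ and $\epsilon\le1/8$ gives
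\[
\bar x\le D^2+6E\big(1+\log_2(1/\epsilon)\big)\le D^2+12\lambda E .
\]
Since $Q=\bar x\,c^*/2$, the lemma follows.
\end{proof}

\subsection{Completing the Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On $\mathcal G$, Lemmas~\ref{lem:sharp}, \ref{lem:two} and~\ref{lem:lip} give
\[
Q\le(1+12\epsilon\lambda)\,\frac{c^*}{2}\,(z+w+4\xi+96\lambda\xi)^2,\qquad Q\le2(1+\epsilon)\big(\sqrt{T^*}+4\xi\sqrt{c^*/2}\big)^2 .
\]
By Lemma~\ref{lem:crude}, $\xi^2\le C\ell$. Substituting into \eqref{eq:budget} shows that $\tau$ obeys the bounds \eqref{eq:mainA} and \eqref{eq:mainB} on $\mathcal G$. With Lemma~\ref{lem:good}, this proves the last assertion of the theorem.

Outside $\mathcal G$, the Cauchy--Schwarz inequality, Lemmas~\ref{lem:good} and~\ref{lem:crude}, and \eqref{eq:Y} give
\[
\E_v[\tau\one_{\mathcal G^c}]\le(\epsilon/K)^2\,\E_v[\tau^2]^{1/2}\le C\epsilon\,(1+T^*+c^*\ell).
\]
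By \eqref{eq:sandwich}, this term is absorbed into either bound by enlarging $C$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
(i) For fixed $v$ we have $\epsilon\lambda\to0$, $\lambda^2\ell=O(\log^3\Lambda)$ and $K/\epsilon=O(\sqrt\Lambda)$. So the right side of \eqref{eq:mainA} is $(1+o(1))c^*\log(1/\delta)$. Proposition~\ref{prop:lb} and \eqref{eq:sandwich} give the matching lower bound. The event $\mathcal G$ depends on $\delta$ only through the integer $1/\epsilon$, and its failure probabilities are summable over these integers. The Borel--Cantelli lemma gives the almost sure claim.

(ii) By \eqref{eq:cstar}, $2K/\Delta_+^2\le c^*\le4K/\Delta_-^2$. Some arm is best for $k\ge M/K$ objectives, and $(z+w_k)^2\ge2(\Lambda-\log K)$. The edges leaving that arm cover all arms, so $T^*\ge2K(\Lambda-\log K)/\Delta_+^2$. Together with \eqref{eq:sandwich}, this shows that $T^*$ is of order $K\Lambda$. Hence $\lambda^2\ell=o(\Lambda)$ and $K/\epsilon+c^*\ell=o(T^*)$. Now apply Theorem~\ref{thm:main} and \eqref{eq:exact}.

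(iii) Here $\delta\to0$, and the ratio of the two ends of \eqref{eq:sandwich} tends to one. The claim follows from (ii).
\end{proof}

\end{document}
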